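# Optimal privacy guarantees under adaptive composition: The blessing of dimensionality for DP-SGD in a relaxed threat model

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who lacks the target record finds membership inference harder as the dimension grows. Kaissis et al. (2023) quantified this effect for Gaussian mechanisms in which the record causes the same shift at every step, and left adaptive composition open. We solve this problem for sub-Gaussian record contributions that may otherwise depend arbitrarily on the record and on earlier outputs. For the Gaussian mechanism, their limiting trade-off function survives with the same constant, and our finite-sample error is optimal up to logarithms. For Poisson-subsampled DP-SGD, we give a finite-sample bound and determine the exact worst-case limit. In this case adaptivity strictly helps the adversary, by a factor that we compute.

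## 1 Introduction

Differential privacy (DP) limits *Membership Inference* (MI) even when the adversary holds the record in question. Often the adversary does not hold it, and can only try to detect that some unknown record took part in training. Kaissis et al. [1] formalised this *Relaxed Threat Model* (RTM). For $N$ Gaussian mechanisms in dimension $d$ with sensitivity-to-noise ratio $\mu$, they obtained a noncentral chi-squared trade-off function. Their "blessing of dimensionality" (Theorem 3 of [1]) approximates it by the Gaussian trade-off function with parameter

$$\frac{N\mu^2}{\sqrt{2d}},\tag{1}$$

whereas the DP parameter is $\sqrt N\mu$. (We quote the form derived in their Equation (59).)

The proof of (1) averages the $N$ outputs, and so requires the record to point in the same direction at every step. In DP-SGD [2], the record's gradient is a nonlinear function of the current model, which depends on all earlier outputs. Whatever has leaked about the record can therefore be used to steer its later gradients in a known direction. Kaissis et al. list adaptive composition as an open problem.

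In this work, we determine how much such steering can achieve. Some assumption is needed, since a query that sends every record to the same vector restores the DP worst case. We assume that, *at each fixed model, the contribution of a fresh record is sub-Gaussian with effective dimension $k$*. We assume no relation between different steps. The setting of [1] is a special case with $k=d$.

**Contributions** (1) We extend (1), with the same constant, to adaptive and nonlinear queries. The bound is non-asymptotic, and its error $O(k^{-1/2}\log^2k)$ is optimal up to the logarithms (Theorem 1, Corollary 1). (2) We give an explicit bound for adaptive, Poisson-subsampled composition, computable from a standard Rényi accountant. It also allows non-centred contributions and general tails (Theorem 2). (3) We find the exact worst-case limit under subsampling, for both adaptive and non-adaptive queries, with matching attacks (Theorem 3). At small sampling rates, adaptivity multiplies the Gaussian parameter by $\sqrt{e^{\mu^2}-1}/\mu$ (Corollary 2).

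## 2 Background

**Related work** The closest results are those of [1] and its precursor [3]. Their Gaussian composition theorems concern one unknown direction, which is a classical detection problem [4]. Sharp adaptive composition results for an adversary who knows the target [5, 6, 7] do not improve with dimension. Leemann et al. [8] and Haghifam et al. [9] restrict knowledge of the other records or of the population, but give the candidate record to the adversary. A second line of work uses a prior on the target to bound reconstruction and related attacks [10, 11, 12], and Zhu et al. [13] compose mutual information bounds for a persistent secret. These works control what is learnt *about* a secret. We control detection of its presence, in a regime where the information leaked about it diverges. We know of no earlier adaptive version of (1).

Our proofs adapt several known ideas. Lemma 1 is a likelihood-ratio form of the argument behind Gaussian privacy filters [14, 15]. The first inequality in Lemma 2 is the change-of-measure bound used in adaptive data analysis [16], and the second uses Gaussian linearisation as in [17]. The posterior calculus is standard in filtering [18]. Our adaptive attack is inspired by posterior matching in feedback communication [19].

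**Trade-off functions** Following [5], $T(P,Q)(\alpha)$ is the least Type-II error among tests of $P$ against $Q$ with Type-I error at most $\alpha$. With $\Phi$ the standard normal distribution function, put

$$G_\nu(\alpha)=T(\mathcal N(0,1),\mathcal N(\nu,1))(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\nu),$$

extended by zero for $\alpha>1$. We have $|G_\nu-G_{\nu'}|\le|\nu-\nu'|/\sqrt{2\pi}$.

Our guarantees have the form $j=T(P,Q)\ge G_\nu-\delta$. Since $G_\nu$ is its own inverse, this gives $j^{-1}(\alpha)\ge G_\nu(\alpha+\delta)$ for the reversed test. The symmetrised curve of [1] therefore lies above the convex function $\max\{0,G_\nu(\alpha+\delta)-\delta\}$, which is a *Detection Resilience* guarantee in their terminology.

## 3 Adaptive hypothesis testing in the RTM

**Adaptive security game** A population $\Pi$ of records is public. So is a *schedule* of sampling rates $p_t\in(0,1]$ and sensitivity-to-noise ratios $\mu_t>0$, for $t=1,\dots,N$.

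Step 1: The adversary chooses a database $D$.

Step 2: Under $\mathcal H_0$, the curator uses $D$. Under $\mathcal H_1$, the curator draws a single secret $x\sim\Pi$ and uses $D\cup\{x\}$ throughout.

Step 3: In round $t$, the adversary chooses a query based on the earlier answers. The curator evaluates it on a Poisson sample of rate $p_t$ and adds Gaussian noise.

Step 4: After $N$ rounds, the adversary decides between $\mathcal H_0$ and $\mathcal H_1$.

We also reveal the batches drawn from $D$, which can only help the adversary. Our lower bounds are convex, so we may condition on these batches and on the adversary's coins. After subtracting the known part of each answer and dividing by the noise scale, the outputs are

$$\mathcal H_0:\ y_t=z_t,\qquad \mathcal H_1:\ y_t=b_t\,g_t(x;y_{<t})+z_t,\qquad \|g_t\|\le\mu_t.\tag{2}$$

Here $x$, the $b_t\sim\mathrm{Ber}(p_t)$ and the $z_t\sim\mathcal N(0,I_d)$ are independent. In DP-SGD, $g_t$ is the clipped gradient divided by the noise scale.

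We call $\Pi$ together with the measurable maps $g_t$ a *protocol*. It is *non-adaptive* if no $g_t$ depends on $y_{<t}$. Every protocol is realised by sum queries with $D=\emptyset$. Let $P$ and $Q$ be the output laws under $\mathcal H_0$ and $\mathcal H_1$, and write

$$j=T(P,Q),\qquad\kappa=\sum_{t=1}^Np_t^2\mu_t^2 .$$

**Definition 1.** *A protocol is $k$-diffuse if, for every $t$, every fixed history $y_{<t}$ and every $\theta\in\mathbb R^d$,*

$$\mathbb E_{x\sim\Pi}\,e^{\langle\theta,g_t(x;y_{<t})\rangle}\le e^{\mu_t^2\|\theta\|^2/(2k)}.\tag{3}$$

The expectation is over the population, so (3) makes no assumption on the adversary's posterior. A contribution that is uniform on the sphere of radius $\mu_t$ satisfies (3) with $k=d$. A clipped $\mathcal N(0,\Sigma)$ vector satisfies it with $k=\mu_t^2/\|\Sigma\|_{\mathrm{op}}$.

To recover [1], take $p_t=1$ and $g_t=\mu_tx$ with $x$ uniform on the unit sphere. The likelihood ratio then increases with $\|\sum_t\mu_ty_t\|$, so $j$ is their curve $T(\chi_d^2,\chi_d^2(\kappa))$. Section 7.1 shows that a covariance bound cannot replace (3).

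**Formal analysis** We reveal each output gradually, writing $y_t=Y_t-Y_{t-1}$ for a path $(Y_\tau)_{0\le\tau\le N}$ with filtration $(\mathcal F_\tau)$. Under $P$, the path is a standard Brownian motion. Under the alternative, $dY=b_tg_t\,d\tau+dW$ during round $t$, where $W$ is a Brownian motion independent of $x$ and the $b_t$. We write $\mathbb Q$ for this joint law and keep $Q$ for its path marginal.

Set $L_0=1$. For $\tau\in[t-1,t]$, define

$$\tilde L_\tau(x)=L_{t-1}(x)\,e^{\langle g_t,Y_\tau-Y_{t-1}\rangle-(\tau-t+1)\|g_t\|^2/2},\qquad L_\tau=(1-p_t)L_{t-1}+p_t\tilde L_\tau,$$

$$Z_\tau=\int L_\tau\,d\Pi,\qquad\tilde Z_\tau=\int\tilde L_\tau\,d\Pi,\qquad d\rho_\tau=\frac{\tilde L_\tau}{\tilde Z_\tau}\,d\Pi .$$

Then $Z_\tau$ is $dQ/dP$ on $\mathcal F_\tau$, and $\rho_\tau$ is the posterior of $x$ given $\mathcal F_\tau$ and $b_t=1$. The final value $Z_N$ depends only on $y_1,\dots,y_N$, so revealing the path does not change $j$. By Itô's formula,

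$$dZ_\tau=Z_\tau\langle m_\tau,dY_\tau\rangle,\qquad m_\tau=p_t\frac{\tilde Z_\tau}{Z_\tau}\,\mathbb E_{\rho_\tau}g_t.\tag{4}$$

The vector $m_\tau$ is the part of the signal that the adversary can predict. Its accumulated energy controls every test.

**Lemma 1.** *Let $A_\tau=\int_0^\tau\|m_s\|^2ds$. For every $\nu>0$, we have $j\ge G_\nu-Q(A_N>\nu^2)$.*

The predictable signal is in turn limited by what has been learnt about the record.

**Lemma 2.** *Let $g$ be bounded, with $\mathbb E_\Pi e^{\langle\theta,g\rangle}\le e^{s\|\theta\|^2/2}$ for all $\theta$. For a probability measure $\rho$, put $H=\mathrm{KL}(\rho\|\Pi)$, $m=\mathbb E_\rho g$ and $w=\|\mathrm{Cov}_\rho(g)\|_{\mathrm{op}}$. Then*

$$\|m\|^2\le2sH\qquad\text{and}\qquad\|m\|^2+w/2\le s(2H+1).$$

## 4 Mechanism-specific analysis

**Gaussian Mechanism** We begin without subsampling.

**Theorem 1** (Adaptive blessing of dimensionality). *Let all $p_t=1$, let $\delta\in(0,1)$ and put $\ell=\log(3/\delta)$. Every $k$-diffuse protocol satisfies $j\ge G_\nu-\delta$, where*

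$$\nu^2=\frac{\kappa^2}{2k}+\frac\kappa k\min\left\{2\sqrt{2\kappa\ell}+2\ell,\ \ 1+\frac{16\kappa^2\ell^2}{k}\right\}.\tag{5}$$

**Corollary 1.** *In the same setting, let $k>1$ and $\nu_0=\kappa/\sqrt{2k}$. Then*

$$j\ge G_{\nu_0}-\frac{2+3\nu_0^2\log^2(9k)}{\sqrt k}.$$

For $\mu_t=\mu$ and $k=d$, the parameter $\nu_0$ is exactly (1). When $\nu_0$ is bounded, no adaptive strategy therefore does asymptotically better than repeating one query. The order $k^{-1/2}$ cannot be improved, even for that repeated query (Section 7.1).

**Poisson-Subsampled Gaussian Mechanism (SGM)** Let $K_t$ and $R_t(a)$ be the Kullback–Leibler divergence and the order-$a$ Rényi divergence of $(1-p_t)\mathcal N(0,1)+p_t\mathcal N(\mu_t,1)$ from $\mathcal N(0,1)$. Standard accountants compute $R_t(a)$ [2, 20].

**Theorem 2.** *Consider any protocol. Fix $\delta\in(0,1)$ and $a>1$, and put*

$$\ell=\log\frac{4N}\delta,\qquad h_t=\sum_{s<t}R_s(a)+\frac{a\mu_t^2}2+\frac a{a-1}(\ell+1).$$

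*Let $v_t>0$ satisfy $\|\mathbb E_\rho g_t\|\le v_t$ for every history and every $\rho$ with $\mathrm{KL}(\rho\|\Pi)\le h_t$. Suppose that $r_t:=v_t\sqrt{2\ell}+v_t^2/2<1$ for all $t$. Then*

$$j\ge G_\nu-\delta,\qquad\nu^2=\sum_{t=1}^Np_t^2v_t^2e^{2r_t}.\tag{6}$$

*For a $k$-diffuse protocol, one may take $v_t=\mu_t\sqrt{2h_t/k}$.*

Gradients need not be centred. If $\|\mathbb E_\Pi g_t\|\le\eta_t$ and only $g_t-\mathbb E_\Pi g_t$ satisfies (3), then Lemma 2 permits $v_t=\eta_t+\mu_t\sqrt{2h_t/k}$.

The next theorem shows that (6) is asymptotically exact. For a given schedule, let $j_{\mathrm{ad}}$ be the pointwise infimum of $j$ over all $k$-diffuse protocols, in any ambient dimension. Let $j_{\mathrm{na}}$ be the infimum over the non-adaptive ones.

**Theorem 3** (Optimal composition). *Consider schedules indexed by integers $k\to\infty$, with $\mu_t\le\bar\mu$ for a constant $\bar\mu$, $\kappa=O(\sqrt k)$ and $\log N=o(\sqrt k)$. Put*

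$$\nu_{\mathrm{ad}}^2=\frac2k\sum_{1\le s<t\le N}K_s\,p_t^2\mu_t^2,\qquad\nu_{\mathrm{na}}^2=\frac{\kappa^2}{2k}.\tag{7}$$

*Then $\|j_{\mathrm{ad}}-G_{\nu_{\mathrm{ad}}}\|_\infty\to0$ and $\|j_{\mathrm{na}}-G_{\nu_{\mathrm{na}}}\|_\infty\to0$. Both limits are attained by protocols in $\mathbb R^k$ in which, for every history, $g_t$ is uniform under $\Pi$ on the sphere of radius $\mu_t$.*

In (7), round $s$ leaks about $K_s$ nats concerning the record. Each later round $t$ converts that information into a visible shift, with efficiency $p_t^2\mu_t^2$.

**Corollary 2** (The price of adaptivity). *Let $p_t=p$ and $\mu_t=\mu$ be fixed, so that $K_t=K$, and let $N=\Theta(\sqrt k)$. Then*

$$\nu_{\mathrm{ad}}/\nu_{\mathrm{na}}\to\sqrt{2K}/(p\mu).$$

*This limit equals $1$ for $p=1$, exceeds $1$ for $p<1$, and tends to $\sqrt{e^{\mu^2}-1}/\mu$ as $p\to0$.*

## 5 Numerical evaluation

**A long training run** Take noise multiplier $1$ (so $\mu=1$), $p=0.01$ and $N=10^5$. The usual central limit approximation for DP [6] gives the Gaussian parameter $p\sqrt{N(e^{\mu^2}-1)}\approx4.1$.

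We apply Theorem 2 with $\delta=10^{-5}$ and $a=2$. Since $R_t(2)=\log(1+p^2(e^{\mu^2}-1))$, every $h_t$ is at most $69.1$. Using this value in all rounds gives the following guarantees for $k$-diffuse protocols.

| Effective dimension $k$ | $10^4$ | $10^5$ | $10^6$ |
|---|---|---|---|
| $j\ge G_\nu-10^{-5}$ holds with $\nu=$ | 0.86 | 0.16 | 0.041 |

**Size of the adaptivity gap** As $p\to0$, the factor in Corollary 2 is about $1.31$ at noise multiplier $1$ and about $3.66$ at noise multiplier $1/2$.

## 6 Conclusion

For sub-Gaussian contributions, the blessing of dimensionality survives adaptive composition. Its constant is unchanged for the Gaussian mechanism and is given exactly by (7) under Poisson subsampling.

Our results have several limitations. They average over the unknown record, so they do not protect a record the adversary already knows and should be reported alongside a DP guarantee. The schedule is fixed in advance. We have not measured $k$ for real networks, and the matching adaptive attack uses specially designed queries. Finally, we do not decide whether the chi-squared curve of [1] is *exactly* the adaptive worst case for spherical contributions at finite $d$.

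## 7 Supplementary Material

### 7.1 Additional results

**A covariance bound does not suffice** Let $p_t=1$ and $g_t=\mu x$, with $x$ uniform on the $2d$ signed coordinate vectors. The mean and covariance are those of the spherical model. Under $\mathcal H_1$, however, one coordinate of $N^{-1/2}\sum_ty_t$ is shifted by $\pm\sqrt\kappa$. Thresholding the largest absolute coordinate at $\sqrt{2.5\log d}$ makes both errors vanish as soon as $\kappa\ge3\log d$.

**The error order in Corollary 1** Fix $\nu_0>0$ and $\alpha\in(0,1)$, and put $\kappa=\nu_0\sqrt{2d}$ and $z=\Phi^{-1}(1-\alpha)$. By the Edgeworth expansion [21], the distribution function of $(\chi_d^2-d)/\sqrt{2d}$ is, uniformly in $y$,

$$\Phi(y)-\tfrac{\sqrt2}{3\sqrt d}(y^2-1)\Phi'(y)+o(d^{-1/2}).$$

The critical value is therefore $z+\frac{\sqrt2}{3\sqrt d}(z^2-1)+o(d^{-1/2})$.

Write $\chi_d^2(\kappa)=\chi_{d-1}^2+(\zeta+\sqrt\kappa)^2$ with $\zeta$ an independent standard normal. The variable $((\zeta+\sqrt\kappa)^2-1)/\sqrt{2d}$ has mean $\nu_0$, variance $2\nu_0\sqrt{2/d}+1/d$ and third absolute central moment $O(d^{-3/4})$. A Taylor expansion in this variable gives

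$$T(\chi_d^2,\chi_d^2(\kappa))(\alpha)=G_{\nu_0}(\alpha)-\frac{\sqrt2\,\nu_0(z-2\nu_0)}{3\sqrt d}\Phi'(z-\nu_0)+o(d^{-1/2}).$$

For $z>2\nu_0$, the repeated query thus falls below $G_{\nu_0}$ by order $d^{-1/2}$.

**One-step curves cannot be multiplied** The tensor product of one-step trade-off functions, which [1] uses to compose the SGM, describes a record that is redrawn in every round. For a spherical contribution, one round has $\chi^2$-divergence

$$p^2\big(\mathbb Ee^{\mu^2\langle x,x'\rangle}-1\big)\le p^2\big(e^{\mu^4/(2d)}-1\big),$$

where $x,x'$ are independent uniform unit vectors. For fixed $p,\mu$ and $N=\Theta(\sqrt d)$, the product curve therefore tends to $1-\alpha$. By Theorem 3, a persistent record can be detected with constant advantage in this regime.

### 7.2 Proofs

Contributions are bounded, so the stochastic Fubini theorem and Girsanov's theorem apply throughout. In particular, $B_\tau=Y_\tau-\int_0^\tau m_s\,ds$ is a $Q$-Brownian motion, and

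$$d\log Z=\langle m,dB\rangle+\tfrac12\|m\|^2d\tau.\tag{8}$$

We use Doob's inequality: a nonnegative continuous submartingale $X$ satisfies $\Pr(\sup_{\tau\le t}X_\tau\ge c)\le\mathbb EX_t/c$. For the $Q$-martingale $1/Z$, it gives

$$Q\big(\inf\nolimits_\tau Z_\tau<e^{-\ell}\big)\le e^{-\ell}.\tag{9}$$

A continuous martingale $M$ with $M_0=0$ and quadratic variation $[M]\le s$ satisfies $\mathbb Ee^{\theta M_\tau}\le e^{\theta^2s/2}$. Hence $\Pr(\sup M>\sqrt{2s\ell})\le e^{-\ell}$ and $\mathbb Ee^{M_\tau^2/(4s)}\le\sqrt2$.

**Proof of Lemma 1.** Let $\sigma=\inf\{\tau:A_\tau>\nu^2\}\wedge N$. On $\{A_N\le\nu^2\}$ we have $\sigma=N$. So every test $\phi$ satisfies

$$\mathbb E_Q\phi\le\mathbb E_P[\phi Z_\sigma]+Q(A_N>\nu^2).$$

Take an independent standard normal $\zeta$ and set

$$S=\int_0^\sigma\langle m,dY\rangle+\sqrt{\nu^2-A_\sigma}\,\zeta .$$

Integrating out $\zeta$ gives, for every real $\theta$,

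$$\mathbb E_P\big[e^{\theta S-\theta^2\nu^2/2}\mid\mathcal F_N\big]=\exp\Big(\theta\int_0^\sigma\langle m,dY\rangle-\tfrac{\theta^2}2A_\sigma\Big).$$

The right side has mean one, so $S\sim\mathcal N(0,\nu^2)$. At $\theta=1$ it equals $Z_\sigma$, so $\mathbb E_P[\phi Z_\sigma]=\mathbb E_P[\phi e^{S-\nu^2/2}]$. By the Neyman–Pearson lemma, this is at most $1-G_\nu(\alpha)$ whenever $\mathbb E_P\phi\le\alpha$. ∎

**Proof of Lemma 2.** By scaling, assume $s=1$. We use the Donsker–Varadhan inequality $\mathbb E_\rho F\le H+\log\mathbb E_\Pi e^F$. The choice $F=\langle m,g\rangle$ gives the first claim.

For the second, let $u$ be a unit vector with $\mathrm{Var}_\rho\langle u,g\rangle=w$, and take

$$F=\langle m,g\rangle+\tfrac14\langle u,g-m\rangle^2 .$$

With $\zeta\sim\mathcal N(0,1/2)$,

$$\mathbb E_\Pi e^F=\mathbb E_\zeta\mathbb E_\Pi e^{\langle m+\zeta u,g\rangle-\zeta\langle u,m\rangle}\le e^{\|m\|^2/2}\,\mathbb Ee^{\zeta^2/2}=\sqrt2\,e^{\|m\|^2/2}.$$

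Since $\mathbb E_\rho F=\|m\|^2+w/4$, we obtain $\|m\|^2+w/2\le2H+\log2$. ∎

**Proof of Theorem 1.** Here $L=\tilde L$ and $m_\tau=\mathbb E_{\rho_\tau}g$. We regard $g$ and $\mu$ as step functions of time. Put

$$\kappa_\tau=\int_0^\tau\mu^2ds,\qquad H_\tau=\mathrm{KL}(\rho_\tau\|\Pi),\qquad\xi_\tau(x)=\int_0^\tau\langle g,dY-g\,ds\rangle,\qquad U_\tau=\mathbb E_{\rho_\tau}\xi_\tau .$$

Under $\mathbb Q$, evaluated at the true record, $\xi=\int\langle g,dW\rangle$ is a martingale with $[\xi]\le\kappa$. Hence $U_\tau=\mathbb E_{\mathbb Q}[\xi_N\mid\mathcal F_\tau]$. Since $\log L_\tau\le\xi_\tau+\kappa_\tau/2$,

$$H_\tau\le\kappa_\tau/2+U_\tau-\log Z_\tau.\tag{10}$$

By Lemma 1, it suffices to prove $Q(A_N>\nu^2)\le\delta$ separately for each entry of the minimum in (5).

*First entry.* Jensen's inequality gives $\mathbb E_Qe^{\theta U_N}\le e^{\theta^2\kappa/2}$. By Doob's inequality, $\sup U\le\sqrt{2\kappa\ell}$ except with probability $e^{-\ell}$. Combine this with (9), (10) and Lemma 2. Except with probability $2e^{-\ell}$,

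$$A_N\le\frac1k\int_0^N\big(\kappa_\tau+2\sqrt{2\kappa\ell}+2\ell\big)\,d\kappa_\tau=\frac{\kappa^2}{2k}+\frac\kappa k\big(2\sqrt{2\kappa\ell}+2\ell\big).$$

*Second entry.* We show that fluctuations in (10) require posterior variance, which by Lemma 2 reduces the predictable signal. Define

$$c_\tau=\mathrm{Cov}_{\rho_\tau}(\xi_\tau,g),\qquad V_\tau=\mathrm{Var}_{\rho_\tau}(\xi_\tau),\qquad w_\tau=\|\mathrm{Cov}_{\rho_\tau}(g)\|_{\mathrm{op}}.$$

By Cauchy–Schwarz, $\|c_\tau\|^2\le V_\tau w_\tau$.

Itô's formula gives $d(L\xi)=L(\xi+1)\langle g,dY\rangle$. Integrating over $\Pi$ and applying Itô's formula to the quotient by $Z$ yields

$$dU=\big\langle\mathbb E_\rho[(\xi+1)g]-Um,\ dY-m\,d\tau\big\rangle=\langle m+c,dB\rangle .$$

Together with (8) and (10), this shows that $H_\tau\le\kappa_\tau/2+\int_0^\tau\langle c,dB\rangle$. The second inequality of Lemma 2 now gives

$$\|m_\tau\|^2\le\frac{\mu^2}k\Big(\kappa_\tau+1+2\int_0^\tau\langle c,dB\rangle\Big)-\frac{w_\tau}2 .$$

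Integrate in time, using integration by parts for the stochastic term:

$$A_N\le\frac{\kappa^2}{2k}+\frac\kappa k+M_N-\frac12\int_0^Nw_\tau\,d\tau,\qquad M_\tau=\frac2k\int_0^\tau(\kappa-\kappa_s)\langle c,dB\rangle.\tag{11}$$

Next we bound $V$. Since $V_\tau\le\mathbb E_{\mathbb Q}[\xi_\tau^2\mid\mathcal F_\tau]\le\mathbb E_{\mathbb Q}[\xi_N^2\mid\mathcal F_\tau]$, Jensen's inequality gives

$$e^{V_\tau/(4\kappa)}\le\mathbb E_{\mathbb Q}\big[e^{\xi_N^2/(4\kappa)}\mid\mathcal F_\tau\big].$$

The right side is a martingale of mean at most $\sqrt2$. Thus $\sup V\le4\kappa\ell$ except with probability $\sqrt2e^{-\ell}$. When this bound holds,

$$\gamma[M]_N\le\int_0^Nw_\tau\,d\tau,\qquad\text{where }\gamma=\frac{k^2}{16\kappa^3\ell}.$$

Finally, $\exp(\gamma M-\gamma^2[M]/2)$ is a supermartingale. So $M_N-\gamma[M]_N/2\le\ell/\gamma$ except with probability $e^{-\ell}$. Substituting in (11),

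$$A_N\le\frac{\kappa^2}{2k}+\frac\kappa k+\frac{16\kappa^3\ell^2}{k^2},$$

except with probability $(1+\sqrt2)e^{-\ell}\le\delta$. ∎

**Proof of Corollary 1.** Take $\delta=k^{-1/2}$, so that $\ell=\frac12\log(9k)$. The second entry in (5) gives

$$\nu-\nu_0\le\frac{\nu^2-\nu_0^2}{2\nu_0}\le\frac{1+8\nu_0^2\log^2(9k)}{\sqrt{2k}}.$$

Now use $|G_\nu-G_{\nu_0}|\le(\nu-\nu_0)/\sqrt{2\pi}$. ∎

**Proof of Theorem 2.** Fix a round $t$. For $\tau\in[t-1,t]$, put

$$\bar g_\tau=\mathbb E_{\rho_\tau}g_t,\qquad F_\tau=\log\frac{\tilde Z_\tau}{Z_{t-1}},\qquad\Gamma_\tau=\int\tilde L_\tau^a\,d\Pi,\qquad\bar R=\sum_{s<t}R_s(a)+\frac{a\mu_t^2}2 .$$

Since $Z_\tau$ lies between $Z_{t-1}$ and $\tilde Z_\tau$, we have

$$|\log(\tilde Z_\tau/Z_\tau)|\le|F_\tau|.\tag{12}$$

*Step 1: Posterior entropy.* Given $x$ and the past, the $a$-th moment of $L_s/L_{s-1}$ under $P$ is at most $e^{(a-1)R_s(a)}$. This is an equality if $\|g_s\|=\mu_s$. A smaller shift is obtained by the post-processing $y\mapsto cy+\sqrt{1-c^2}\,\zeta$, with $c\in[0,1]$ and $\zeta$ standard normal, which cannot increase Rényi divergence. Therefore $\mathbb E_P\Gamma_t\le e^{(a-1)\bar R}$.

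Within the round, $\Gamma$ is a $P$-submartingale, so $\Gamma/Z$ is a $Q$-submartingale with final mean $\mathbb E_P\Gamma_t$. Except with probability $e^{-\ell}$, it stays below $e^{(a-1)\bar R+\ell}$. Suppose that this holds and that $\inf Z\ge e^{-\ell}$. Bounding KL by Rényi divergence and using (12),

$$\begin{aligned}\mathrm{KL}(\rho_\tau\|\Pi)&\le\frac1{a-1}\log\frac{\Gamma_\tau}{\tilde Z_\tau^a}=\frac1{a-1}\log\frac{\Gamma_\tau}{Z_\tau}-\log Z_\tau-\frac a{a-1}\log\frac{\tilde Z_\tau}{Z_\tau}\\&\le\bar R+\frac a{a-1}\big(\ell+|F_\tau|\big).\end{aligned}$$

Consequently $\|\bar g_\tau\|\le v_t$ whenever $|F_\tau|\le1$.

*Step 2: Control of $F$.* We have $F_{t-1}=0$ and, by (4),

$$dF=\langle\bar g,dB\rangle+\Big(\frac{p_t\tilde Z}Z-\frac12\Big)\|\bar g\|^2d\tau,\qquad0\le\frac{p_t\tilde Z}Z\le1 .$$

The martingale $\int_{t-1}^\tau\mathbf 1\{\|\bar g\|\le v_t\}\langle\bar g,dB\rangle$ has quadratic variation at most $v_t^2$. Except with probability $2e^{-\ell}$, its absolute value never exceeds $v_t\sqrt{2\ell}$.

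On these events, $|F|\le r_t<1$ up to the first time that $|F|=1$. By continuity, that time never occurs. Thus (4) and (12) give $\|m_\tau\|\le p_te^{r_t}v_t$ throughout the round.

*Step 3: Conclusion.* Including (9), the failure probability over all rounds is at most $(3N+1)e^{-\ell}\le\delta$. Lemma 1 gives (6). The last assertion follows from Lemma 2. ∎

From here on, $C$ denotes constants depending only on $\bar\mu$. Theorem 3 needs the following one-round estimates.

**Lemma 3.** *Let $\mu\le\bar\mu$ and $X=\log(1-p+pe^{\mu y-\mu^2/2})$, where $y\sim(1-p)\mathcal N(0,1)+p\mathcal N(\mu,1)$. Then, for $0<\epsilon\le1$,*

$$K=\mathbb EX\le Cp^2\mu^2,\qquad\mathbb EX^2\le Cp^2\mu^2,\qquad R(1+\epsilon)\le K+C\epsilon p^2\mu^2 .$$

*Proof.* Write $\Lambda=e^{\mu y-\mu^2/2}$ and $\lambda=e^X$, and let $\mathbb E_0$ be expectation under $\mathcal N(0,1)$. First, $K\le\mathbb E_0(\lambda-1)^2=p^2(e^{\mu^2}-1)$. Next, the elementary inequality $\lambda\log^2\lambda\le(\lambda-1)^2$ gives

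$$\mathbb E[X^2\max(1,\lambda)]\le p^2\,\mathbb E_0[(\Lambda-1)^2(1+\Lambda)]=p^2\big(e^{3\mu^2}-e^{\mu^2}\big)\le Cp^2\mu^2 .$$

Finally, $R(1+\epsilon)=\epsilon^{-1}\log\mathbb Ee^{\epsilon X}$, and $e^{\epsilon X}\le1+\epsilon X+\frac{\epsilon^2}2X^2\max(1,\lambda)$. ∎

**Proof of Theorem 3.** Put $I_t=\sum_{s<t}K_s$. By Lemma 3, $I_t\le C\kappa=O(\sqrt k)$, so both parameters in (7) are bounded. Passing to subsequences, we may assume that they converge, and we write $\nu_*=\lim\nu_{\mathrm{ad}}$. All curves are nonincreasing with values in $[0,1]$, and each $G_\nu$ decreases continuously from $1$ to $0$. It therefore suffices to prove convergence at each fixed $\alpha\in(0,1)$.

*Part 1: The adaptive guarantee.* Apply Theorem 2 with $\delta=1/k$, so that $\ell=o(\sqrt k)$. Choose $a=1+\epsilon$ with $\epsilon=(\ell/\sqrt k)^{1/2}\to0$. By Lemma 3, uniformly in $t$,

$$h_t\le I_t+C\epsilon\kappa+\bar\mu^2+2(\ell+1)/\epsilon=I_t+o(\sqrt k).$$

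Hence $v_t=O(k^{-1/4})$ and $r_t=o(1)$, again uniformly. The parameter in (6) satisfies $\nu^2\le\nu_{\mathrm{ad}}^2+o(1)$. This proves $j_{\mathrm{ad}}\ge G_{\nu_*}-o(1)$.

*Part 2: A matching adaptive attack.* If $\nu_*=0$, random guessing suffices, so assume $\nu_*>0$. The attack places the currently plausible records in a small spherical cap around the first coordinate vector $e_1$.

*Construction.* Let $x=((\zeta_t,\omega_t))_{t\le N}$ have independent components, with $\zeta_t$ uniform on $[0,1]$ and $\omega_t$ uniform on the unit sphere of $\mathbb R^{k-1}$. Let $\psi(u)$ be the upper $u$-quantile of the first coordinate of a uniform unit vector in $\mathbb R^k$. Given the history, define recursively

$$S_t=\{x:\log L_{t-1}(x)\ge I_t-k^{1/3}\},\qquad\pi_t=\Pi(S_t),$$

$$u_t=\begin{cases}\pi_t\zeta_t,&x\in S_t,\\\pi_t+(1-\pi_t)\zeta_t,&x\notin S_t,\end{cases}\qquad g_t=\mu_t\Big(\psi(u_t),\ \sqrt{1-\psi(u_t)^2}\;\omega_t\Big).$$

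For a fixed history, membership of $S_t$ depends only on components of $x$ with index below $t$. So under $\Pi$, the variable $u_t$ is uniform and independent of $\omega_t$. Hence $g_t$ is uniform on the sphere of radius $\mu_t$, and the protocol is $k$-diffuse.

*The true record stays plausible.* Under $\mathbb Q$, we have $\langle g_s,y_s\rangle/\mu_s=b_s\mu_s+\langle g_s,z_s\rangle/\mu_s$. The last term is standard normal and independent of $b_s$, $x$ and the past. The increments of $\log L_t(x)$ at the true record are therefore independent, with the laws in Lemma 3. By Kolmogorov's maximal inequality,

$$\mathbb Q(x\notin S_t\text{ for some }t)\le C\kappa k^{-2/3}=o(1).\tag{13}$$

*The cap is small.* Let $\Omega=\{\max_{0\le t\le N}Z_t\le k\}$, with the maximum over integers. Doob's inequality gives $P(\Omega^c)\le1/k$. On $\Omega$, Markov's inequality gives

$$\pi_t\le k\exp(k^{1/3}-I_t).$$

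Fix $\eta\in(0,1)$ and put $c_t=(1-\eta)\sqrt{2I_t/k}=O(k^{-1/4})$. For $k\ge3$, the first coordinate of a uniform unit vector has density at least $\frac12(1-s^2)^{k/2}$ on $[-1,1]$. The probability that it exceeds $c_t$ is thus at least

$$\frac1{2k}\big(1-(c_t+1/k)^2\big)^{k/2}=\exp\big(-(1-\eta)^2I_t-O(\log k)\big).$$

Let $\mathcal T=\{t:I_t\ge k^{2/5}\}$. For large $k$, this probability exceeds $\pi_t$ on $\Omega$, simultaneously for all $t\in\mathcal T$. Consequently,

$$\langle g_t,e_1\rangle\ge\mu_tc_t\quad\text{on }\Omega\cap\{x\in S_t\},\qquad t\in\mathcal T.\tag{14}$$

*The test.* Use the deterministic weights $a_t=p_t\mu_t\sqrt{2I_t/k}$ and the statistic $J=\sum_{t\in\mathcal T}a_t\langle y_t,e_1\rangle$. Under $P$, it is a centred Gaussian with variance

$$\sigma_J^2=\sum_{t\in\mathcal T}a_t^2=\nu_{\mathrm{ad}}^2-O(\kappa k^{-3/5})\to\nu_*^2 .$$

Reject $\mathcal H_0$ if $\Omega$ fails or if $J>\sigma_J\Phi^{-1}(1-\alpha+1/k)$. This test has level at most $\alpha$.

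By (13) and (14), outside an event of $\mathbb Q$-probability $o(1)$, either $\Omega$ fails or

$$J\ge\sum_{t\in\mathcal T}a_t\langle z_t,e_1\rangle+(1-\eta)\sum_{t\in\mathcal T}\frac{b_t}{p_t}a_t^2 .$$

The first sum is $\mathcal N(0,\sigma_J^2)$. The second has mean $\sigma_J^2$ and variance at most $\sigma_J^2\max_t(a_t^2/p_t)=O(k^{-1/2})$. The Type-II error is therefore at most $G_{(1-\eta)\nu_*}(\alpha)+o(1)$. Neither the protocol nor the test depends on $\eta$, so we may let $\eta\downarrow0$.

*Part 3: Non-adaptive protocols.* Take any non-adaptive $k$-diffuse protocol. Compare it with the protocol that has no subsampling and has contributions $p_tg_t$. The latter is $k$-diffuse with ratios $p_t\mu_t$. Call its likelihood ratio $Z'_N$.

Let $x,x'\sim\Pi$ be independent and put $s_t=\langle g_t(x),g_t(x')\rangle$. Gaussian integration gives

$$\mathbb E_P(Z_N-Z'_N)^2=\mathbb E\Big[\prod_t\big(1+p_t^2(e^{s_t}-1)\big)-2\prod_t\big(1+p_t(e^{p_ts_t}-1)\big)+\prod_te^{p_t^2s_t}\Big].$$

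For $q\in[0,1]$ and $|s|\le\bar\mu^2$, we have $qs\le\log(1+q(e^s-1))\le qs+Cqs^2$. Apply the upper bound to the first product and the lower bound to the second. With $\Sigma_1=\sum_tp_t^2|s_t|$ and $\Sigma_2=\sum_tp_t^2s_t^2\le\bar\mu^2\Sigma_1$, we obtain

$$\mathbb E_P(Z_N-Z'_N)^2\le\mathbb E\big[e^{\Sigma_1}(e^{C\Sigma_2}-1)\big]\le C\,\mathbb E\big[\Sigma_2e^{C\Sigma_1}\big].$$

By (3), each $s_t/\mu_t^2$ is sub-Gaussian with variance proxy $1/k$. Minkowski's inequality then gives $(\mathbb E\Sigma_2^2)^{1/2}\le C\kappa/k$. Jensen's inequality with weights $p_t^2\mu_t^2/\kappa$ gives

$$\mathbb Ee^{2C\Sigma_1}\le\max_t\mathbb Ee^{2C\kappa|s_t|/\mu_t^2}\le2e^{2C^2\kappa^2/k}=O(1).$$

By Cauchy–Schwarz, $\mathbb E_P(Z_N-Z'_N)^2=O(k^{-1/2})$, uniformly over protocols. The two trade-off functions therefore differ by at most $\mathbb E_P|Z_N-Z'_N|=O(k^{-1/4})$. Corollary 1, applied to the comparison protocol, yields $j_{\mathrm{na}}\ge G_{\nu_{\mathrm{na}}}-o(1)$.

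For the converse, take $g_t=\mu_tx$ with $x$ uniform on the unit sphere of $\mathbb R^k$. In the comparison protocol, $\kappa^{-1}\|\sum_tp_t\mu_ty_t\|^2$ is $\chi_k^2$ under $\mathcal H_0$ and $\chi_k^2(\kappa)$ under $\mathcal H_1$. Subtract $k$ and divide by $\sqrt{2k}$. Since $\kappa=O(\sqrt k)$, the two laws converge to $\mathcal N(0,1)$ and $\mathcal N(\lim\nu_{\mathrm{na}},1)$, as in [1]. Thresholding this statistic attains $G_{\nu_{\mathrm{na}}}+o(1)$, and the comparison above transfers this to the subsampled protocol. ∎

**Proof of Corollary 2.** By (7), $\nu_{\mathrm{ad}}^2/\nu_{\mathrm{na}}^2=(1-1/N)\,2K/(p^2\mu^2)$. The mixture $(1-p)\mathcal N(0,1)+p\mathcal N(\mu,1)$ has mean $p\mu$, so

$$K=\frac{p^2\mu^2}2+\mathrm{KL}\big((1-p)\mathcal N(0,1)+p\mathcal N(\mu,1)\,\big\|\,\mathcal N(p\mu,1)\big).$$

For $p\in(0,1]$, the last term vanishes exactly when $p=1$.

In the notation of Lemma 3, $K=\mathbb E_0[\lambda\log\lambda-\lambda+1]$. The integrand lies between $0$ and $p^2(\Lambda-1)^2$. Divided by $p^2$, it tends to $(\Lambda-1)^2/2$ as $p\to0$. Dominated convergence gives $2K/p^2\to e^{\mu^2}-1$. ∎
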